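# A short proof of the equivalent condition for the closed cone constraint qualification in quasiconvex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Suzuki and Kuroiwa which characterizes the Q-CCCQ for a feasible lower semicontinuous quasiconvex inequality $f(x)\le 0$ on a locally convex Hausdorff space, with respect to the largest generator of $f$. We compute the cone in the Q-CCCQ explicitly: it is the epigraph of the limit, as $\varepsilon\downarrow 0$, of the support functions of the level sets $\{f\le\varepsilon\}$. The theorem then follows by taking a biconjugate.

*Keywords:* quasiconvex programming, constraint qualification, support function

## 1. Introduction

Duality theorems in mathematical programming usually need a constraint qualification, and the sharpest ones often ask that a certain cone be closed. For convex inequality systems, the Farkas–Minkowski property is of this kind [4]. For quasiconvex systems, Suzuki and Kuroiwa [6] introduced the closed cone constraint qualification for quasiconvex programming (the Q-CCCQ). Sufficient conditions of interior-point type were later given by Zhao [9].

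Closedness of the cone is hard to verify from the definition. The main theorem of Suzuki and Kuroiwa [7, Theorem 3] replaces it by a condition on the constraint function itself. Let $f$ be lower semicontinuous (lsc) and quasiconvex, and let $A=\{x\mid f(x)\le 0\}$ be nonempty, with support function $\sigma_A$. Then the Q-CCCQ with respect to the largest generator of $f$ is equivalent to

$$\inf\{f(x)\mid \langle v,x\rangle\ge t\}>0\quad\text{whenever } v\ne 0 \text{ and } t>\sigma_A(v).$$

The proof in [7], the only earlier one we know, verifies the properties of the cone one at a time, and builds a new minorant of $f$ for each of them.

We prove the same theorem, under the same assumptions, by computing the cone. It is the epigraph of a sublinear function $p$ with $p^{**}=\sigma_A$, and both conditions of the theorem say that $p=\sigma_A$. The only result we quote in the proof is the Fenchel–Moreau theorem.

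The tools are classical. Describing a quasiconvex function by the support functions of its level sets, and inverting these with respect to the level, is a standard device of quasiconvex duality; see Crouzeix [2], Penot and Volle [5], and Drapeau and Kupper [3]. The minorant in Lemma 1 below is an inverse of this type. We also write the indicator function of $A$ as the supremum of those of the higher level sets, as is done for instance in [1, proof of Lemma 1]. Our contribution is the formula for the cone and the proof that it yields.

Section 2 fixes the notation. Section 3 contains the proof, followed by a sufficient condition and an example. Section 4 compares the argument with the original one.

## 2. Preliminaries

Throughout, $X$ is a real locally convex Hausdorff space. Its continuous dual $X^*$ carries the $w^*$-topology, so that the dual of $X^*$ is $X$. We write $\overline{\mathbb R}=[-\infty,\infty]$, and set $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

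The conjugate of a function $h$ on either space is $h^*(u)=\sup_y\{\langle u,y\rangle-h(y)\}$, a function on the other space. For $B\subset X$, the indicator function $\delta_B$ equals $0$ on $B$ and $\infty$ elsewhere, and the support function is $\sigma_B=\delta_B^*$. We use the following textbook result.

**Theorem 1** (Fenchel–Moreau; see [8, Section 2.3]). *A proper convex function $h$ on $X$ or on $X^*$ is lsc if and only if $h=h^{**}$.*

In particular, $\sigma_B^*=\delta_B$ for every nonempty closed convex set $B\subset X$.

We fix an lsc quasiconvex function $f:X\to\overline{\mathbb R}$. Thus the level sets

$$A=\{x\in X\mid f(x)\le 0\},\qquad A_\varepsilon=\{x\in X\mid f(x)\le\varepsilon\}\quad(\varepsilon>0)$$

are closed and convex. As the definition of the Q-CCCQ in [7] requires, $A$ is assumed to be nonempty.

Let $Q$ be the set of lsc non-decreasing functions $k:\mathbb R\to\overline{\mathbb R}$. The hypo-epi-inverse of $k\in Q$ at $0$ is

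$$k^{-1}(0)=\inf\{t\in\mathbb R\mid k(t)>0\}.$$

A generator of $f$ is a set of pairs $(k,w)\in Q\times X^*$ such that $f$ is the supremum of the functions $k\circ w$. Generators exist by [5], and the largest one is

$$G=\{(k,w)\in Q\times X^*\mid k\circ w\le f\}.$$

As in [7, Section 3], the Q-CCCQ is always taken with respect to $G$.

**Definition 1** ([6, 7]). *Let*

$$K=\{(w,\delta)\in X^*\times\mathbb R\mid \text{there is } k\in Q \text{ with } k\circ w\le f \text{ and } k^{-1}(0)\le\delta\}.$$

*The inequality $\{f(x)\le 0\}$ satisfies the Q-CCCQ if $\operatorname{cone}\operatorname{co}K+\{0\}\times[0,\infty)$ is $w^*$-closed.*

## 3. Equivalent conditions and a sufficient condition for the Q-CCCQ

For $w\in X^*$ and $t\in\mathbb R$, put

$$p(w)=\inf_{\varepsilon>0}\sigma_{A_\varepsilon}(w)=\lim_{\varepsilon\downarrow 0}\sigma_{A_\varepsilon}(w),\qquad m(w,t)=\inf\{f(x)\mid\langle w,x\rangle\ge t\}.$$

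The infimum over $\varepsilon$ is a limit because the sets $A_\varepsilon$ shrink as $\varepsilon\downarrow0$. We have $p\ge\sigma_A>-\infty$ and $p(0)=0$. Hence $p$ is proper, and it is sublinear as a pointwise limit of sublinear functions. Moreover,

$$t>p(w)\ \Longrightarrow\ m(w,t)>0\ \Longrightarrow\ t\ge p(w). \tag{1}$$

Indeed, if $t>p(w)$, then some $A_\varepsilon$ misses $\{x\mid\langle w,x\rangle\ge t\}$, so $m(w,t)\ge\varepsilon$. If $m(w,t)>0$, then $A_\varepsilon$ misses this set for $0<\varepsilon<m(w,t)$, so $p(w)\le\sigma_{A_\varepsilon}(w)\le t$.

We begin by identifying $K$.

**Lemma 1.** $K=\operatorname{epi}p$.

PROOF. Let $(w,\delta)\in K$, with $k$ as in Definition 1. Every $t>\delta$ satisfies $m(w,t)\ge k(t)>0$, and hence $t\ge p(w)$ by (1). Thus $\delta\ge p(w)$.

Conversely, let $(w,\delta)\in\operatorname{epi}p$, and define

$$k(t)=\sup\{\varepsilon>0\mid\sigma_{A_\varepsilon}(w)<t\}.$$

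This is the supremum, over $\varepsilon>0$, of the step functions equal to $\varepsilon$ for $t>\sigma_{A_\varepsilon}(w)$ and to $-\infty$ otherwise. Each of these is lsc and non-decreasing, so $k\in Q$. If $\sigma_{A_\varepsilon}(w)<\langle w,x\rangle$, then $x\notin A_\varepsilon$, that is, $\varepsilon<f(x)$. Hence $k\circ w\le f$. Finally, $k(t)>0$ exactly when $t>p(w)$, so $k^{-1}(0)=p(w)\le\delta$. Thus $(w,\delta)\in K$. ∎

The equivalence of (i) and (ii) in the next theorem is [7, Theorem 3].

**Theorem 2.** *Let $f:X\to\overline{\mathbb R}$ be lsc and quasiconvex with $A\ne\emptyset$. The following are equivalent:*

*(i) $\{f(x)\le0\}$ satisfies the Q-CCCQ with respect to $G$;*

*(ii) $\inf\{f(x)\mid\langle v,x\rangle\ge t\}>0$ for all $v\in X^*\setminus\{0\}$ and all real $t>\sigma_A(v)$;*

*(iii) $p=\sigma_A$.*

PROOF. Since $p$ is sublinear, $K=\operatorname{epi}p$ is a convex cone containing $\{0\}\times[0,\infty)$. The set in Definition 1 is therefore $\operatorname{epi}p$ itself. So (i) says that $p$ is $w^*$-lsc, or, by Theorem 1, that $p=p^{**}$. The conjugate of an infimum is the supremum of the conjugates, and $\bigcap_{\varepsilon>0}A_\varepsilon=A$, so

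$$p^*=\sup_{\varepsilon>0}\sigma_{A_\varepsilon}^*=\sup_{\varepsilon>0}\delta_{A_\varepsilon}=\delta_A .$$

Hence $p^{**}=\sigma_A$, and (i) is equivalent to (iii).

The first implication in (1) shows that (iii) implies (ii). If (ii) holds, the second implication gives $p(v)\le t$ whenever $v\ne0$ and $t>\sigma_A(v)$. Thus $p(v)\le\sigma_A(v)$ for $v\neq 0$. Since $p\ge\sigma_A$ and both functions vanish at $0$, (iii) follows. ∎

This completes the proof of the main theorem. As an application, we recover the sufficient condition of [7, Corollary 1], together with a version for general $X$.

**Corollary 1.** *Under the assumptions of Theorem 2, the Q-CCCQ holds if $A_\varepsilon$ is weakly compact for some $\varepsilon>0$. In particular, it holds if $X=\mathbb R^n$ and $A$ is compact.*

PROOF. Let $t>\sigma_A(v)$. The sets $A_\eta\cap\{x\mid\langle v,x\rangle\ge t\}$, $0<\eta\le\varepsilon$, are closed convex subsets of $A_\varepsilon$, hence weakly compact. They are nested and have empty intersection, so one of them is empty. For that $\eta$ we have $m(v,t)\ge\eta>0$, and (ii) holds.

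Now let $A\subset\mathbb R^n$ be compact, and take an open ball $B\supset A$. The nested compact sets $A_\eta\cap\partial B$, $\eta>0$, have empty intersection, so some $A_\varepsilon$ misses $\partial B$. This set is convex and meets $B$, so it lies in $B$ and is compact. ∎

Lemma 1 describes the cone also when the Q-CCCQ fails.

**Example 1.** Consider the function of [7, Example 1], namely $f=\sup_{i\in(0,1]}k_i\circ w_i$ on $\mathbb R^2$. Here $w_i=(-i,i-1)$, and $k_i(t)$ equals $it$ for $t>0$ and $-1$ otherwise. Then $A=\mathbb R^2_+$ and

$$A_\varepsilon=\{x\mid i\langle w_i,x\rangle\le\varepsilon\text{ for all } i\in(0,1]\}.$$

Thus $p(w_i)=0$ for each $i$, and $p=\infty$ outside $-\mathbb R^2_+$. For every $b>0$, the point $x=(b^2/(4\varepsilon),-b)$ lies in $A_\varepsilon$, because

$$i\langle w_i,x\rangle\le ib-\frac{(ib)^2}{4\varepsilon}\le\varepsilon .$$

Hence $p(0,-1)=\infty$, and Lemma 1 gives

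$$K=\big(\{(u_1,u_2)\mid u_1<0,\ u_2\le0\}\cup\{0\}\big)\times[0,\infty).$$

This cone is not closed, although the Slater condition holds at $(1,1)$.

## 4. Comparison of the proofs

The proof in [7] has four ingredients, none of which is used above.

1. *Lower semicontinuous hulls.* The minorants in [7] that are defined by infima must be regularized, and [7, Lemma 1] shows that this preserves monotonicity and the value $k^{-1}(0)$. Our minorant is a supremum of lsc functions and needs no regularization.

2. *Convexity of $K$.* To show that $K$ is a convex cone, [7, Lemma 2] constructs three minorants: one for the origin, one for a multiple, and one for a sum. The last requires an estimate with a case distinction. Here $K$ is a convex cone because a limit of sublinear functions is sublinear.

3. *Closedness of $K$.* In [7], the implication from (ii) to (i) is proved by taking a convergent net in $K$ and constructing a fourth minorant for its limit. Here (ii) gives $K=\operatorname{epi}\sigma_A$ directly.

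4. *The alternative form of the Q-CCCQ.* The proof in [7] quotes the fact that the Q-CCCQ holds exactly when its cone contains $\operatorname{epi}\sigma_A$. For the generator $G$, this fact is now a consequence of Lemma 1 and Theorem 2.

In their place we use one minorant and one conjugate computation, and the latter gives both directions of (i) ⇔ (iii) at once.
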